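# The Cost of Sampling the K-Norm Gradient Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-norm gradient mechanism (KNG) minimizes an objective $g$ under differential privacy by drawing from the density proportional to $\exp(-\|\nabla g(x)\|)$. For smooth, strongly convex objectives on $\mathbb R^d$ with condition number $\kappa$, the best general sampler known is a rejection sampler that takes $\kappa^d$ iterations. We determine how many evaluations of $g$ and $\nabla g$ the task requires. For every fixed $\kappa>1$, every sampler needs exponentially many in $d$, even to reach constant total variation error. In particular, no Markov chain based on these evaluations implements KNG efficiently. We also find the sharp exponent: up to a factor of $(\log\kappa)^{O(d)}$, the cost is $\kappa^{\rho_d}$, where $\rho_d=\max_k k(d-k)/(d+k)\approx(3-2\sqrt2)d$. A new adaptive rejection sampler attains this cost with exact samples, and its runtime can be made private. For median regression, we show that sampling KNG is NP-hard. Finally, we give an efficient substitute for KNG whose output and runtime jointly satisfy pure differential privacy, and whose error is within a factor of $O(\sqrt{\log\kappa})$ of optimal.

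## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) is a property of a family of probability distributions. A curator obtains its protection only by actually sampling from one of them. An inaccurate sampler can void the guarantee, and so can an exact sampler whose runtime reveals the data. The practical value of a mechanism therefore depends on the cost of sampling it.

Many statistical procedures minimize a convex objective $g_D$ built from a database $D$. The exponential mechanism (McSherry and Talwar, 2007) scores a candidate $x$ by the value $g_D(x)$. Reimherr and Awan (2019) showed that it is often much more accurate to score $x$ by the size of the gradient. Their $K$-norm gradient mechanism (KNG) has error $O_p(1/n)$ on regular problems with $n$ records, which is negligible next to sampling error. The same distribution, called the gradient mechanism, arises as an approximation to the inverse sensitivity mechanism in the theory of instance-optimal privacy (Asi and Duchi, 2020; Asi et al., 2021). It has been used for quantile regression, geometric medians and synthetic data (Reimherr and Awan, 2019; Tran et al., 2023).

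The drawback is that $\|\nabla g_D\|$ need not be convex, so the theory of log-concave sampling does not apply. Reimherr and Awan used Markov chain Monte Carlo (MCMC) and left the cost of the implementation open. Awan and Rao (2023) gave an exact sampler for all smooth, strongly convex objectives. It takes $\kappa^d$ iterations on average, where $d$ is the dimension and $\kappa$ the condition number. For the same objectives, the exponential mechanism can be sampled approximately at a cost polynomial in $d$ and $\log\kappa$ (Lovász and Vempala, 2007). Since the KNG density has a single mode, which is easy to find, one might expect a good Markov chain to close this gap. We show that none can, and we identify the true cost.

**Contributions** Let $Q(d,\kappa)$ be the number of evaluations of $g$ and $\nabla g$ needed to sample KNG, with the Euclidean norm, to total variation error $1/2$. Our main result, Theorem 13, is that for $\kappa\ge2$,

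$$c^d\Big(\frac{\kappa}{\log2\kappa}\Big)^{\rho_d}\le Q(d,\kappa)\le(C\log2\kappa)^{d+2}\,\kappa^{\rho_d},\qquad \rho_d=\max_{k\in\{0,\dots,d\}}\frac{k(d-k)}{d+k}.\tag{1}$$

The ratio $\rho_d/d$ tends to $3-2\sqrt2\approx0.172$. The upper bound comes from an exact adaptive rejection sampler, so tolerating approximate samples does not lower the exponent.

Hardness does not require poor conditioning. For all $d\ge2$ and $\kappa>1$, we show that $\log Q$ is of order $d\min\{\log\kappa,\log^2\kappa\}$, up to an additive constant (Corollary 15). Thus polynomial cost is possible exactly when $\kappa=1+O(\sqrt{\log d/d})$. Nor is the difficulty confined to black-box objectives: sampling KNG for median regression is NP-hard (Proposition 8).

We then give two implementations that are safe against timing attacks. One adds a private delay to the optimal sampler. The other is a different mechanism, which needs only about $\sqrt\kappa$ gradient evaluations and loses a factor of $O(\sqrt{\log2\kappa})$ against the accuracy guarantee of KNG (Theorem 18).

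**Related work** Efficient private samplers mostly rely on concave scores (Gopi et al., 2022; Chen et al., 2026). For KNG, special cases such as linear regression have efficient samplers (Asi and Duchi, 2020). We know of no earlier lower bound, and of no general improvement on $\kappa^d$.

Strongly log-concave densities in a fixed dimension $d\ge2$ cost $\Theta(\log\kappa)$ queries (Chewi et al., 2023). General smooth densities can cost exponentially many (He and Zhang, 2025), and sampling can be hard when optimization is easy (Talwar, 2019). Hiding mass in a small region is the standard route to such lower bounds. Here the region has to be hidden while the log-density remains the gradient norm of a convex function.

Our sampler refines its envelope after each rejection, as in Gilks and Wild (1992), and its updates resemble sandwich algorithms for convex functions (Rote, 1992). We count the updates by pairing convex sets with their polars, an idea used for polytope approximation by Arya et al. (2012). Our substitute mechanism is related to private localization (Feldman et al., 2020) and to recursive regularization (Allen-Zhu, 2018; Arora et al., 2023). Joint privacy of output and runtime is studied by Awan and Rao (2023), Ben Dov et al. (2023) and Ratliff and Vadhan (2024).

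## 2 Background and notation

This section fixes the model and lists the published results that we use.

The norm $\|\cdot\|$ is Euclidean, $B_R$ is the closed ball of radius $R$ about the origin, and $|S|$ is the volume of $S$. The unit ball of $\mathbb R^d$ has volume $\omega_d$. We write $\nu$ for the distribution with density $e^{-\|x\|}/Z_*$, where $Z_*=d!\,\omega_d$. Under $\nu$, the radius is $\mathrm{Gamma}(d,1)$ and the direction is independent and uniform. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Differential privacy and KNG

**Definition 1** (Dwork et al., 2006). A family of distributions $\{M_D\}$ is *$\epsilon$-DP* if $M_D(A)\le e^\epsilon M_{D'}(A)$ for all measurable $A$ and all adjacent databases $D,D'$.

Suppose that $\|\nabla g_D(x)-\nabla g_{D'}(x)\|\le\Delta$ for all $x$ and all adjacent $D,D'$. KNG draws from the density proportional to $\exp(-\frac{\epsilon}{2\Delta}\|\nabla g_D(x)\|)$, and it is $\epsilon$-DP (Reimherr and Awan, 2019).

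Like Awan and Rao (2023), we take $g_D$ to be $\alpha$-strongly convex with $L$-Lipschitz gradient, and we give the sampler the minimizer $x_D^*$. Replace $g_D$ by $x\mapsto a\,g_D(x_D^*+bx)$, where $ab=\epsilon/(2\Delta)$ and $ab^2\alpha=1$. After this rescaling only $d$ and $\kappa=L/\alpha$ remain.

Accordingly, let $\mathcal G(d,\kappa)$ be the class of $1$-strongly convex functions on $\mathbb R^d$ with $\kappa$-Lipschitz gradient and $\nabla g(0)=0$. The target density is

$$\pi_g(x)=e^{-\|\nabla g(x)\|}/Z_g .$$

Every $g$ in the class satisfies

$$\|x\|\le\|\nabla g(x)\|\le\kappa\|x\|,\qquad\text{and so}\qquad Z_g\ge\kappa^{-d}Z_*.\tag{2}$$

### 2.2 Samplers and their cost

**Definition 2.** A *query* at $x$ returns $g(x)$ and $\nabla g(x)$. A *sampler* is a randomized algorithm that makes adaptive queries and returns one of the queried points. Its *cost* is the supremum over $g\in\mathcal G(d,\kappa)$ of its expected number of queries. We write $Q(d,\kappa)$ for the infimum of the cost over samplers whose output is within total variation distance $1/2$ of $\pi_g$ for every $g$.

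Requiring the output to be a queried point adds at most one query. Queries are the only access to the data, and other computation is not counted. By (2), rejection sampling from $\nu$ gives $Q(d,\kappa)\le\kappa^d$.

### 2.3 Convexity and concentration

*Conjugates* (Rockafellar and Wets, 1998). For $g\in\mathcal G(d,\kappa)$, the conjugate $u(y)=\sup_x\{\langle x,y\rangle-g(x)\}$ satisfies $\nabla u=(\nabla g)^{-1}$. The map $\nabla u$ is $1$-Lipschitz, and $\nabla^2u$ exists almost everywhere with eigenvalues in $[1/\kappa,1]$. The Bregman divergence $\delta_g(a,b)=g(a)-g(b)-\langle\nabla g(b),a-b\rangle$ satisfies

$$0\le\delta_g(a,b)\le\delta_g(a,b)+\delta_g(b,a)=\langle\nabla g(a)-\nabla g(b),a-b\rangle.\tag{3}$$

*Moreau envelopes* (Rockafellar and Wets, 1998). For a finite convex $f$, the function $M_\lambda f(x)=\min_z\{f(z)+\|x-z\|^2/(2\lambda)\}$ is convex with $(1/\lambda)$-Lipschitz gradient. If $y$ is a subgradient of $f$ at $z$, then $\nabla M_\lambda f(z+\lambda y)=y$.

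*Optimization* (Bubeck, 2015). Suppose a convex function varies by at most $A$ on a ball. The ellipsoid method minimizes it there to accuracy $\zeta$ with $O(d^2\log(2+A/\zeta))$ evaluations of values and subgradients. For a smooth, strongly convex function with condition number $\kappa'$, accelerated gradient descent divides the distance to the minimizer by $K\ge2$ in $O(\sqrt{\kappa'}\log(\kappa'K))$ steps.

*Reverse Santaló inequality* (Bourgain and Milman, 1987). If a convex body $S\subset\mathbb R^d$ has the origin in its interior, then its polar $S^\circ=\{y:\langle y,w\rangle\le1\text{ for all }w\in S\}$ satisfies $|S||S^\circ|\ge c^d\omega_d^2$.

*Concentration* (Ledoux, 2001; Ball, 1997). If $G$ is standard Gaussian and $f$ is $K$-Lipschitz, then $\mathbb Ee^{t(f(G)-\mathbb Ef(G))}\le e^{t^2K^2/2}$. A coordinate of a uniform unit vector in $\mathbb R^d$ is at least $t>0$ with probability at most $e^{-dt^2/2}$.

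## 3 Hardness of sampling KNG

In this section we prove the lower bounds. Both query bounds alter a reference objective on a random set that is hard to find, yet carries most of the KNG mass.

**Lemma 3.** *Let $g_0\in\mathcal G(d,\kappa)$. Let $\theta$ be a random index of functions $g_\theta\in\mathcal G(d,\kappa)$ and closed sets $S_\theta$ such that:*

1. *$g_\theta=g_0$ outside $S_\theta$;*
2. *$P(x\in S_\theta)\le p_0$ for every fixed $x$;*
3. *$\pi_{g_\theta}(S_\theta)\ge1-\beta$ for every $\theta$.*

*Then a sampler of cost $n$ has total variation error at least $1-\beta-np_0$ on some $g_\theta$. If $\beta\le1/4$, it follows that $Q(d,\kappa)\ge1/(4p_0)$.*

**Proof.** Run the sampler on $g_0$ and on $g_\theta$ with the same randomness. The runs agree until the first query in $S_\theta$. The run on $g_0$ is independent of $\theta$, so it queries $S_\theta$ with probability at most $np_0$. Hence for some $\theta$, the run on $g_\theta$ returns a point of $S_\theta$ with probability at most $np_0$. ∎

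### 3.1 Well-conditioned objectives

A bump of width $w$ and bounded curvature changes the value of $g$ by order $w^2$, but changes its gradient by order $w$. The next result uses this difference to make a small bump dominate $\pi_g$.

**Theorem 4.** *Let $1<\kappa\le2$. Every sampler of cost $n$ has total variation error at least $1-Cn\exp(-c(\kappa-1)^2d)$ on some $g\in\mathcal G(d,\kappa)$.*

**Proof.** Fix a smooth function $\phi$ on $\mathbb R^2$, supported in $[-1,1]^2$, with $\phi(a,b)=-a$ on $[-\frac12,\frac12]^2$. For $0<w\le1/10$ and a uniform unit vector $\theta$, set

$$h_\theta(x)=(wd)^2\,\phi\Big(\frac{\|x\|-d}{wd},\ \frac{\langle\theta,x\rangle}{wd}-2\Big),\qquad g_0(x)=\tfrac12\|x\|^2,\qquad g_\theta=g_0+6w\,h_\theta .$$

The function $h_\theta$ vanishes outside

$$S_\theta=\{x:\ |\|x\|-d|\le wd,\ \ |\langle\theta,x\rangle-2wd|\le wd\}.$$

On this set $\|x\|\ge0.9d$, so the chain rule bounds the operator norm of $\nabla^2h_\theta$ by an absolute constant $C_0\ge1$. Take $w=(\kappa-1)/(18C_0)$. The Hessians of $g_0$ and $g_\theta$ then have eigenvalues within $(\kappa-1)/3$ of $1$, and the endpoints of this interval have ratio at most $\kappa$. One common rescaling, as in Section 2.1, places all these functions in $\mathcal G(d,\kappa)$. We may assume $w^2d\ge8$, since otherwise the claim is empty for large $C$.

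If $x\in S_\theta$, then $\langle\theta,x/\|x\|\rangle\ge w/1.1$. So we can take $p_0=e^{-w^2d/3}$.

Define $E_\theta$ like $S_\theta$, but with both absolute values less than $wd/2$. On $E_\theta$ we have $h_\theta(x)=-wd(\|x\|-d)$, and therefore

$$\|\nabla g_\theta(x)\|=\|x\|-6w^2d .$$

We bound $\nu(E_\theta)$ from below. By Chebyshev's inequality, $|\|x\|-d|<wd/2$ has probability at least $1/2$. The independent variable $t=\langle\theta,x/\|x\|\rangle$ has density at least $c\sqrt d\,(1-t^2)^{(d-3)/2}$. It thus lies in $[1.8w,2.2w]$ with probability at least $ce^{-3w^2d}$. The two events together imply $x\in E_\theta$, so $\nu(E_\theta)\ge ce^{-3w^2d}$. Consequently,

$$\pi_{g_\theta}(S_\theta^c)\le\frac{Z_*}{e^{6w^2d}Z_*\,\nu(E_\theta)}\le Ce^{-3w^2d}.$$

Lemma 3 completes the proof. ∎

**Remark 5.** These objectives are infinitely differentiable, and access to higher derivatives would not affect the proof. They are also empirical risks. Give a record $\theta$ the convex loss $g_\theta/N$, where $N$ is the size of the database. The gradient sensitivity is $O(d/N)$, so $N=O(d/\epsilon)$ records suffice to make $\pi_{g_\theta}$ an instance of $\epsilon$-DP KNG. For fixed $\kappa$, the proof also applies to any target whose density is at most $e^{o(d)}\pi_g$. Rounding the score to a whole number of records, for example, does not help.

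### 3.2 Ill-conditioned objectives

For large $\kappa$ we start from a valley that is narrow in $k$ directions and runs along the other $d-k$. KNG concentrates within about $1/\kappa$ of the valley floor. We then fill in a short stretch of the valley up to a hyperplane. A stretch of length $\sigma$ produces a flat region of width about $\sigma^2$, on which the gradient is small. This region dominates once $\sigma^{d-k}\sigma^{2k}\ge\kappa^{-k}$, and there are $\sigma^{-(d-k)}$ places to put it.

**Theorem 6.** *For all $d\ge1$ and $\kappa\ge2$, we have $Q(d,\kappa)\ge c^d(\kappa/\log2\kappa)^{\rho_d}$.*

**Proof.** Since $Q\ge1$, it suffices to treat each exponent $km/(d+k)$ with $1\le k\le d-1$ and $m=d-k$. Set

$$\sigma=128e^4\Big(\frac{\log2\kappa}{\kappa}\Big)^{k/(d+k)},\qquad w=\sigma d,\qquad R=2d\log2\kappa,\qquad\lambda=\frac1{\kappa-1}.$$

If $\sigma\ge1/2$, the bound follows from $Q\ge1$ for small enough $c$. So assume $\sigma<1/2$.

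Write $x=(p,q)\in\mathbb R^m\times\mathbb R^k$, and draw $\theta$ uniformly from $\{\theta\in\mathbb R^m:d/2\le\|\theta\|\le d\}$. Define

$$f_0(x)=\tfrac12\|p\|^2+R\|q\|,\qquad f_\theta(x)=\max\Big\{f_0(x),\ \langle\theta,p\rangle-\tfrac12\|\theta\|^2+\tfrac12w^2\Big\}.$$

The affine term attains the maximum exactly on $F_\theta=\{\|p-\theta\|^2+2R\|q\|\le w^2\}$. Put $g_0=\frac12\|\cdot\|^2+M_\lambda f_0$ and $g_\theta=\frac12\|\cdot\|^2+M_\lambda f_\theta$. These functions are $1$-strongly convex with $\kappa$-Lipschitz gradient.

Let $S_\theta=\{x:\|p/(1+\lambda)-\theta\|\le w\}$. The minimizer $z$ in the definition of $M_\lambda f_0(x)$ has first block $p/(1+\lambda)$. If $x\notin S_\theta$, then $z\notin F_\theta$, so $f_\theta(z)=f_0(z)$. As $f_\theta\ge f_0$ everywhere, this gives $g_\theta(x)=g_0(x)$. Since $0\notin S_\theta$, all of the functions belong to $\mathcal G(d,\kappa)$. Comparing volumes shows that $P(x\in S_\theta)\le2\sigma^m$.

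The first block of $\nabla g_0(x)$ has norm at least $\|p\|$. The second has norm $\min\{\kappa\|q\|,\|q\|+R\}$. The full norm is at least the average of the two, so

$$Z_{g_0}\le2^d\,m!\,k!\,\omega_m\omega_k\,(\kappa^{-k}+e^{-R/2})\le2(2d)^d\omega_m\omega_k\,\kappa^{-k}.\tag{4}$$

Now take $z\in F_\theta$, so that $\|z\|\le2d$ and $(\theta,0)$ is a subgradient of $f_\theta$ at $z$. The point $x=z+\lambda(\theta,0)$ lies in $S_\theta$, and $\nabla g_\theta(x)=x+(\theta,0)$ has norm at most $4d$. The set $F_\theta$ contains a product of balls of radii $w/2$ and $w^2/(4R)$. Therefore

$$Z_{g_\theta}\ge e^{-4d}\,\omega_m\omega_k\,d^d\sigma^{d+k}\,2^{-m}(8\log2\kappa)^{-k}.\tag{5}$$

Dividing (4) by (5) gives

$$\pi_{g_\theta}(S_\theta^c)\le2(16e^4)^d\,\sigma^{-(d+k)}\Big(\frac{\log2\kappa}\kappa\Big)^k\le\frac14 .$$

Lemma 3 yields $Q\ge\sigma^{-m}/8$, which is the required bound. ∎

**Remark 7** (Other norms). KNG is defined for any norm, and the exponent depends on the choice. Take $m=1$ and $w=d$ above. Measure gradients by $\|(sy_p,y_q)\|$ with $0<s<1/2$, and draw $|\theta|$ from $[d/(2s),d/s]$. Then (4) grows by the factor $1/s$, while (5) holds with $\sigma=1$ and $e^{-5d}$ in place of $e^{-4d}$. Also $p_0=2s$. Choosing $s=C^d(\log(2\kappa)/\kappa)^{d-1}$ shows that some ellipsoidal norm requires $c^d(\kappa/\log2\kappa)^{d-1}$ queries.

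### 3.3 Median regression

Query bounds do not cover algorithms that inspect a formula for the objective. We next show that KNG remains hard for one of its original applications. In median regression, $g_D(x)=\sum_i|\langle a_i,x\rangle-b_i|$ with $\|a_i\|\le1$, and $\Delta=2$. We take the parameter space to be $[-1,1]^d$.

**Proposition 8.** *Fix $\epsilon>0$. Suppose a randomized polynomial-time algorithm takes a median regression database and a precision $\zeta>0$, written in binary. Suppose its output can be coupled to lie within $\zeta$ of a KNG draw with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.*

**Proof.** Given $A\in\{0,1\}^{m\times k}$, it is NP-hard to decide whether $As=0$ for some $s\in\{\pm1\}^k$ (Charikar et al., 2011). Let $A_i$ be the columns of $A$, and put $d=m+k$ and $H=2km+1$. Form a database with $N$ copies of each record

$$a_i=(2kA_i,\ e_i)/H,\qquad b_i=0,\qquad i=1,\dots,k.$$

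At a point $x=(p,q)$ with nonzero signs $s_i=\operatorname{sign}\langle a_i,x\rangle$,

$$\|\nabla g_D(x)\|=\frac NH\sqrt{4k^2\|As\|^2+k}.$$

If $As=0$, this takes its smallest possible value, which is at most $Nk/H$. Otherwise it is at least $2Nk/H$.

Suppose $As=0$ has a solution. Every point with $\|p\|_\infty\le1/(8km)$ and $s_iq_i\in[1/2,1]$ for all $i$ has sign vector $s$. These points fill a fraction $v=(8km)^{-m}4^{-k}$ of the cube. Choose $N$, of polynomial size, so that $\exp(-\epsilon Nk/(4H))\le v/10$. The signs of a KNG draw then fail to be a solution with probability at most $1/10$.

The slabs $|\langle a_i,x\rangle|\le\zeta$ together fill a fraction at most $kH\zeta$ of the cube. For $\zeta=v/(10kH)$, their KNG probability is at most $1/10$. Outside them, a move of length $\zeta$ changes no sign. So the signs of the algorithm's output form a solution with probability at least $3/10$, and a solution can be checked. ∎

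## 4 Samplers that attain the lower bounds

In this section we match Theorem 6 with an exact adaptive rejection sampler. We then match Theorem 4 with importance resampling.

### 4.1 An adaptive rejection sampler

Although $\|\nabla g\|$ is not convex, the convexity of $g$ still yields lower bounds on it. Given a finite set $P$ of queried points, define the polyhedron

$$Y_P(x)=\big\{y:\ g(a)+\langle\nabla g(a),x-a\rangle+\langle y,b-x\rangle\le g(b)\ \text{ for all }a,b\in P\big\}.\tag{6}$$

It contains $\nabla g(x)$, by the tangent inequalities at $a$ and at $x$. Let $y_P(x)$ be its element of least norm, and set

$$V_P(x)=\max\{\|x\|,\|y_P(x)\|\}.$$

By (2), $V_P(x)\le\|\nabla g(x)\|$. Thus $e^{-V_P}$ is an integrable envelope for the target, and it can be evaluated and sampled without further queries.

> **Algorithm 1** Adaptive rejection sampling for KNG
>
> INPUT: query access to $g\in\mathcal G(d,\kappa)$
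>
> 1. Set $P=\emptyset$, $\ell_0=\lceil2\log2\kappa\rceil$ and $\xi=d/(16\kappa^2)$.
> 2. Draw $X$ from the density proportional to $e^{-V_P}$, and set $r=V_P(X)$.
> 3. Query $X$. With probability $\exp(r-\|\nabla g(X)\|)$, stop.
> 4. If $r\le\ell_0d$, find points within distance $\xi$ of the minimizers of
> $$z\mapsto g(z)-\langle y_P(X),z\rangle\qquad\text{and}\qquad z\mapsto g(z)+(r+d)\|z-X\|.$$
> Query both points and add them to $P$.
> 5. Go to 2.
>
> OUTPUT: $X$

We call the two exact minimizers in step 4 the *anchors* of the iteration. Denote them by $x$ and $x'$, and their gradients by $y$ and $y'$. The optimality conditions give $y=y_P(X)$, so $\|y\|\le r$. They also give

$$X=x'+\mu y',\qquad\mu\ge0,\qquad\|y'\|\le r+d,\qquad\|y'\|=r+d\ \text{ if }\mu>0.\tag{7}$$

**Lemma 9.** *Each iteration of Algorithm 1 makes $O(d^2\log2\kappa)$ queries. If the algorithm stops almost surely, then its output has density $\pi_g$ and is independent of the number of queries.*

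**Proof.** By (2) and (7), both anchors lie in the ball of radius $(\ell_0+1)d$. On that ball, the two functions in step 4 vary by $O(\kappa\ell_0^2d^2)$. They are $1$-strongly convex, so it suffices to minimize them to accuracy $\xi^2/2$. The ellipsoid method does this with $O(d^2\log2\kappa)$ queries.

Given the history before an iteration, the probability of returning a point of $A$ in that iteration is $\pi_g(A)Z_g/\int e^{-V_P}$. If the algorithm stops there, the history determines the total number of queries. Summing over iterations proves the second claim. ∎

### 4.2 The number of iterations

We sort proposals according to whether $\mu$ in (7) exceeds a threshold $\tau$, which appears only in the analysis. Proposals with small $\mu$ fall in a set of small volume. Proposals with large $\mu$ produce an anchor unlike any seen before, and there is room for only a limited number of those.

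Let $u$ be the conjugate of $g$, and put $v_\tau(y)=u(y)+\frac\tau2\|y\|^2$. We call $y$ and $\bar y$ *$\tau$-separated* if

$$\langle\nabla v_\tau(y)-\nabla v_\tau(\bar y),\,y-\bar y\rangle>h,\qquad\text{where }h=\tau d^2/16 .$$

Both kinds of proposal are controlled by the same polynomial in $\tau$,

$$W_R(\tau)=\frac{|\nabla v_\tau(B_R)|}{|B_R|}=\frac1{|B_R|}\int_{B_R}\det(\nabla^2u(y)+\tau I)\,dy.\tag{8}$$

The second equality is the change of variables formula for the bi-Lipschitz map $\nabla v_\tau$.

**Lemma 10.** *Let $\tau\ge1/\kappa$, and consider an iteration with $r\le\ell_0d$.*

1. *If $\mu\le\tau$, then $X\in\nabla v_\tau(B_{r+d})$.*
2. *If $\mu>\tau$, then one of $y,y'$ is $\tau$-separated from the gradients of all anchors of earlier iterations.*

**Proof.** For part 1, write $X=\nabla u(y'')+\tau y''$, which is possible because $\nabla v_\tau$ is a bijection. Monotonicity of $\nabla u$ and (7) give

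$$0\le\langle\tau y''-\mu y',\,y'-y''\rangle\le(\tau\|y''\|-\mu\|y'\|)(\|y'\|-\|y''\|).$$

The right side would be negative if $\|y''\|>\|y'\|$. Hence $\|y''\|\le r+d$.

For part 2, suppose that neither gradient is separated from all earlier ones. Then some earlier anchor $\bar x$, with gradient $\bar y$, satisfies

$$\langle x-\bar x,y-\bar y\rangle+\tau\|y-\bar y\|^2\le h.$$

Both terms are nonnegative, so $\|x-\bar x\|\le\|y-\bar y\|\le d/4$. Let $b\in P$ be the stored approximation of $\bar x$. We have $\|b-\bar x\|\le\xi$ and $\|\nabla g(b)-\bar y\|\le\kappa\xi\le d/4$. Hence $\|y-\nabla g(b)\|\le d/2$, and

$$\langle x-b,\,y-\nabla g(b)\rangle\le h+\kappa\xi d/4+\xi d/2\le2h .$$

The last step uses $\kappa\xi d=d^2/(16\kappa)\le h$. The same argument for $x'$ gives $a\in P$ with

$$\|y'-\nabla g(a)\|\le d/2,\qquad\langle x'-a,\,y'-\nabla g(a)\rangle\le2h.$$

By (3), $\delta_g(b,x)\le2h$ and $\delta_g(x',a)\le2h$. Since $x$ minimizes $g-\langle y,\cdot\rangle$, these bounds imply

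$$g(b)-\langle y,b\rangle\le g(x')-\langle y,x'\rangle+2h,\qquad g(a)+\langle\nabla g(a),x'-a\rangle\ge g(x')-2h.$$

Now $y\in Y_P(X)$. Substituting the last two inequalities into the constraint (6) for the pair $(a,b)$ gives

$$\langle\nabla g(a)-y,\ X-x'\rangle\le4h .$$

On the other hand, $X-x'=\mu y'$ with $\|y'\|=r+d$, and $\|y\|\le r$. So the left side is at least

$$\mu(r+d)\big((r+d)-d/2-r\big)\ge\mu d^2/2 .$$

It follows that $\mu\le8h/d^2=\tau/2$, a contradiction. ∎

The next lemma bounds the size of a separated set. Each point owns one cell in the domain of $\nabla v_\tau$ and another in its range, and the two cells cannot both be small.

**Lemma 11.** *If $y_1,\dots,y_N\in B_{R-d}$ are pairwise $\tau$-separated, then $N\le(CR/d)^d\sqrt{\tau^{-d}W_R(\tau)}$.*

**Proof.** Write $v=v_\tau$ and $w_i=\nabla v(y_i)$. For $i\ne j$, let $m_{ij}=\langle w_i-w_j,y_i-y_j\rangle>h$. The functions

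$$\varphi_i(s)=\delta_v(y_i+s,y_i),\qquad\psi_i(t)=\delta_{v^*}(w_i+t,w_i)$$

are conjugate to each other, nonnegative, and zero at the origin. Let $T_i=\{\varphi_i\le h\}$ and $S_i=\{\psi_i\le h\}$. These are convex bodies with the origin in their interior.

*The cells lie in known sets.* For any $y$, we have $\psi_i(\nabla v(y)-w_i)=\delta_v(y_i,y)$. Both this quantity and $\varphi_i(y-y_i)$ are at least $\frac\tau2\|y-y_i\|^2$. Since $\sqrt{2h/\tau}\le d$, we get

$$y_i+T_i\subseteq B_R,\qquad w_i+S_i\subseteq\nabla v(B_R).$$

*The shrunken cells are disjoint.* For $t\in S_i$ and $j\ne i$, the Fenchel–Young inequality and (3) give

$$\langle t,y_j-y_i\rangle\le\psi_i(t)+\varphi_i(y_j-y_i)\le h+m_{ij}<2m_{ij}.$$

So every $w\in w_i+\frac14S_i$ satisfies $\langle w-w_i,y_j-y_i\rangle<m_{ij}/2$. If $w$ also belonged to $w_j+\frac14S_j$, adding the corresponding inequality would give $m_{ij}<m_{ij}$. Thus the sets $w_i+\frac14S_i$ are disjoint. Exchanging the roles of $v$ and $v^*$ shows that the sets $y_i+\frac14T_i$ are disjoint too.

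*The product of the volumes is large.* Let $s\in hS_i^\circ$. For $t\in S_i$, we have $\langle s,t\rangle-\psi_i(t)\le h$. Any other $t$ equals $Kt_0$ with $K>1$ and $\psi_i(t_0)=h$. Convexity then gives $\psi_i(t)\ge Kh\ge\langle s,t\rangle$. Taking the supremum over $t$ shows that $\varphi_i(s)\le h$. Hence $hS_i^\circ\subseteq T_i$, and the reverse Santaló inequality gives $|S_i||T_i|\ge(ch)^d\omega_d^2$.

Combining the three facts with the Cauchy–Schwarz inequality,

$$N(ch)^{d/2}\omega_d\le\Big(\sum_i|S_i|\Big)^{1/2}\Big(\sum_i|T_i|\Big)^{1/2}\le4^d\,\omega_dR^d\sqrt{W_R(\tau)}.$$

Substituting $h=\tau d^2/16$ finishes the proof. ∎

A larger $\tau$ leaves room for fewer separated points, but enlarges the set in part 1 of Lemma 10. The exponent $\rho_d$ appears where the two effects balance.

**Lemma 12.** *For every $R>0$ there is $\tau\ge1/\kappa$ such that*

$$\sqrt{\tau^{-d}W_R(\tau)}\le2^d\kappa^{\rho_d}\qquad\text{and}\qquad W_R(\tau)/W_R(0)\le2^d\kappa^{\rho_d}.$$

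**Proof.** A product of $d-k$ of the eigenvalues of $\nabla^2u$ is at most $1$, and also at most $\kappa^k\det\nabla^2u$. Expanding the determinant in (8) therefore gives

$$W_R(\tau)=\sum_{k=0}^d\binom dk a_k\tau^k,\qquad0<a_k\le\min\{1,\kappa^kW_R(0)\},\qquad a_d=1.$$

As $\tau$ runs from $0$ to $\infty$, the first quantity in the lemma decreases from $\infty$ to $1$, and the second increases from $1$ to $\infty$. Choose $\tau$ where they share a value $A$, and choose $k$ to maximize $a_k\tau^k$. Then $W_R(\tau)\le2^da_k\tau^k$, so

$$A^2\le2^d\tau^{k-d}\qquad\text{and}\qquad A\le2^d(\kappa\tau)^k.$$

Raise the first inequality to the power $k$ and the second to the power $d-k$, and multiply. The powers of $\tau$ cancel, leaving $A^{d+k}\le2^{d^2}\kappa^{k(d-k)}$. Hence $A\le2^d\kappa^{\rho_d}$.

If this $\tau$ is below $1/\kappa$, replace it by $1/\kappa$. The first quantity decreases, and the second is at most $2^d$. ∎

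**Theorem 13.** *For all $d\ge1$ and $\kappa\ge2$, Algorithm 1 samples exactly from $\pi_g$ and has cost at most $(C\log2\kappa)^{d+2}\kappa^{\rho_d}$. Consequently, (1) holds. In particular, $Q(d,\kappa)=\kappa^{\rho_d+o(1)}$ as $\kappa\to\infty$ for each fixed $d$, and*

$$\lim_{d,\kappa\to\infty}\frac{\log Q(d,\kappa)}{d\log\kappa}=3-2\sqrt2 .$$

**Proof.** We begin with a counting principle. Suppose that, whatever the history, proposals of a certain type carry envelope mass at most $KZ_g$. Then in every iteration such a proposal is at most $K$ times as likely as an acceptance. A run has at most one acceptance, so its expected number of proposals of that type is at most $K$.

First consider proposals with $r>\ell_0d$. Since $V_P(x)\ge\|x\|$, their envelope mass is at most

$$e^{-\ell_0d/2}\int e^{-\|x\|/2}dx\le\kappa^{-d}Z_*\le Z_g.$$

Their expected number is at most $1$.

Almost surely, every other proposal has a level $\ell=\lceil r/d\rceil\in\{1,\dots,\ell_0\}$. Fix $\ell$, put $R=(\ell+2)d$, and take $\tau$ from Lemma 12.

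By Lemma 10, proposals of level $\ell$ with $\mu\le\tau$ lie in $\nabla v_\tau(B_R)$. Their envelope mass is therefore at most $e^{-(\ell-1)d}|B_R|W_R(\tau)$. The set $\{\|\nabla g\|\le R\}$ equals $\nabla u(B_R)$, so $Z_g\ge e^{-R}|B_R|W_R(0)$. The expected number of these proposals is thus at most $e^{3d}2^d\kappa^{\rho_d}$.

Each proposal of level $\ell$ with $\mu>\tau$ supplies an anchor gradient in $B_{R-d}$ that is $\tau$-separated from all earlier ones. By Lemmas 11 and 12, there are at most $(C\ell)^d\kappa^{\rho_d}$ such proposals.

Summing over levels bounds the expected number of iterations by $(C\log2\kappa)^{d+1}\kappa^{\rho_d}$. In particular, the algorithm stops almost surely. Lemma 9 gives exactness and the cost bound, and Theorem 6 gives the other half of (1). The limit follows because $s(1-s)/(1+s)$ has maximum $3-2\sqrt2$ on $[0,1]$, attained at $s=\sqrt2-1$. ∎

Table 1 lists some values of the exponent.

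| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|
| $\rho_d$ | 0 | 1/3 | 1/2 | 2/3 | 6/7 | 1 | 12/7 | 24/7 |

*Table 1: The optimal exponent of $\kappa$. The sampler of Awan and Rao (2023) has exponent $d$.*

### 4.3 Condition numbers close to one

When $\kappa$ is near $1$, the bound $\kappa^d\approx e^{(\kappa-1)d}$ is far above the lower bound of Theorem 4. Importance resampling closes the gap. Its error is governed by the second moment of the weights, as in Agapiou et al. (2017).

**Proposition 14.** *If $1<\kappa\le13/12$, then $Q(d,\kappa)\le C\exp(C(\kappa-1)^2d)$.*

**Proof.** Put $\gamma=\kappa-1$ and $f(x)=\|\nabla g(x)\|-\|x\|$. Since $\|\nabla g(x)-x\|\le\gamma\|x\|$, the unit vectors along $\nabla g(x)$ and $x$ differ by at most $2\gamma$. Also $\|\nabla^2g-I\|\le\gamma$ almost everywhere. Hence $f$ is $3\gamma$-Lipschitz.

Let $G\in\mathbb R^d$ and $G'\in\mathbb R^{d+1}$ be independent standard Gaussians. Then $X=\|G'\|G$ has law $\nu$, since both have characteristic function $(1+\|t\|^2)^{-(d+1)/2}$. Given $G'$, the variable $f(X)$ is a $3\gamma\|G'\|$-Lipschitz function of $G$. Its conditional mean is a $3\gamma\sqrt d$-Lipschitz function of $G'$. Gaussian concentration in each variable, with the Cauchy–Schwarz inequality, gives

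$$\mathbb Ee^{-2(f-\mathbb Ef)}\le\big(\mathbb Ee^{36\gamma^2\|G'\|^2}\big)^{1/2}e^{36\gamma^2d}=(1-72\gamma^2)^{-(d+1)/4}e^{36\gamma^2d}\le e^{C\gamma^2d}.$$

By Jensen's inequality, the weight $w=d\pi_g/d\nu$ satisfies $\mathbb E_\nu w^2\le e^{C\gamma^2d}$.

Draw $N$ points from $\nu$, and return one with probability proportional to $e^{-f}$. By Jensen's inequality again, the output has density at least $Nw/(w+N-1)\ge w-w^2/N$ with respect to $\nu$. Its total variation error is at most $\mathbb E_\nu w^2/N$, so $N=\lceil2e^{C\gamma^2d}\rceil$ suffices. ∎

**Corollary 15.** *Let $d\ge2$, $\kappa>1$ and $H=d\min\{\log\kappa,\log^2\kappa\}$. Then $ce^{cH}\le Q(d,\kappa)\le Ce^{CH}$.*

**Proof.** The upper bound follows from Proposition 14 and $Q\le\kappa^d$. Taking $k=\lfloor d/2\rfloor$ shows that $\rho_d\ge d/6$. So Theorem 6 gives $Q\ge\kappa^{d/12}$ once $\kappa$ exceeds an absolute constant. Below that constant, use Theorem 4 and the fact that $Q$ is nondecreasing in $\kappa$. ∎

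## 5 Application to private empirical risk minimization

In this section the adversary sees the runtime as well as the output, and runtime means the number of queries. We return to the original scale. Each $g_D$ is $\alpha$-strongly convex with $L$-Lipschitz gradient, the gradient sensitivity is $\Delta$, and $\kappa=L/\alpha$.

### 5.1 Exact KNG with a private runtime

The runtime of Algorithm 1 depends on the database. Because it is independent of the output, it can be protected by a delay that leaves the sample exact.

**Proposition 16.** *Let $\kappa\ge2$ and $0<\eta\le1$, and let $n$ be the cost bound of Theorem 13, rounded up. There is an exact KNG sampler of cost $O(n\log(2/\eta))$ whose output and runtime are jointly $(\epsilon+\eta)$-DP.*

**Proof.** Let an attempt consist of running Algorithm 1 for exactly $2n$ queries, padding or aborting as needed. It succeeds with probability at least $1/2$. By Lemma 9, a successful attempt gives an exact sample. Let a round consist of $\lceil\log_2(6/\eta)\rceil$ independent attempts. A round fails with some probability $f_D\le\eta/6$.

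Let $T$ be the first successful round, and draw $G$ independently with $P(G=s)=2^{-s}$ for $s\ge1$. Release the first sample found, at the end of round $\max\{T,G\}$. The expected number of rounds is at most $4$, and

$$2^sP(\max\{T,G\}=s)=1-f_D^s+(1-f_D)f_D^{s-1}(2^s-2)\in[1-f_D,\ 1+4f_D].$$

The runtime probabilities of any two databases thus differ by a factor of at most $(1+4\eta/6)/(1-\eta/6)\le e^\eta$. The sample is $\epsilon$-DP and independent of the runtime, which proves the claim. ∎

### 5.2 An efficient substitute for KNG

Often what a curator needs is the accuracy of KNG, whatever the exact distribution. By (2), a draw from $\pi_g$ satisfies $P(\|\nabla g(X)\|>r)\le(2\kappa)^de^{-r/2}$. In the original scale, KNG therefore guarantees

$$\|\nabla g_D(X)\|=O_p\big(d\Delta\log(2\kappa)/\epsilon\big).$$

Adding noise directly to the minimizer (Chaudhuri et al., 2011) gives $\kappa$ in place of $\log2\kappa$. Algorithm 2 nearly recovers the logarithm by alternating noise with proximal steps of shrinking size. It assumes a public bound $\|x_D^*\|\le R_0$.

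> **Algorithm 2** Noisy proximal steps
>
> INPUT: $g_D$, $\alpha$, $L$, $\Delta$, $\epsilon$, $R_0$
>
> 1. Set $J=1+\lceil\log_2\kappa\rceil$, $\tau_j=2^{-j}/\alpha$, $z_0=0$ and $F_0=g_D$.
> 2. For $j=1,\dots,J$:
>    - (a) Run accelerated gradient descent on $F_{j-1}$ from $z_{j-1}$, to get a point $\tilde x_{j-1}$ within $\tau_j\Delta/2$ of its minimizer $x_{j-1}$. Use the number of steps that guarantees this for initial distance $R_0+\|z_{j-1}\|$ and condition number $1+\tau_{j-1}L$.
>    - (b) Draw $b_j$ with density proportional to $\exp(-\epsilon\|b\|/(3J\Delta))$.
>    - (c) Set $z_j=\tilde x_{j-1}+\tau_jb_j$ and $F_j(x)=g_D(x)+\|x-z_j\|^2/(2\tau_j)$.
>
> OUTPUT: $z_J$

The accuracy rests on the following lemma. It shows that the errors of successive steps add in squares, for every realization of the noise.

**Lemma 17.** *Let $g$ be convex and differentiable, and suppose $x'+\tau\nabla g(x')=x+\tau b$ with $\tau>0$. Then $\|\nabla g(x')\|^2\le\|\nabla g(x)\|^2+\|b\|^2$.*

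**Proof.** Write $y=\nabla g(x)$ and $y'=\nabla g(x')$. Since $x'-x=\tau(b-y')$, monotonicity gives $\langle y'-y,b-y'\rangle\ge0$. The claim follows from the identity

$$\|y\|^2+\|b\|^2-\|y'\|^2=\|y'-y-b\|^2+2\langle y'-y,b-y'\rangle.\qquad∎$$

**Theorem 18.** *Let $0<\epsilon\le1$. The output and runtime of Algorithm 2 are jointly $\epsilon$-DP. The algorithm makes $O(\sqrt\kappa\log(2\kappa d/\epsilon+LR_0/\Delta))$ queries in expectation, and*

$$\big(\mathbb E\|\nabla g_D(z_J)\|^2\big)^{1/2}\le8\,d\Delta J^{3/2}/\epsilon .$$

**Proof.** For $j\ge1$, the inequality $F_j(x_j)\le F_j(x_D^*)$ gives $\|x_j-z_j\|\le\|x_D^*-z_j\|\le R_0+\|z_j\|$. The same bound is immediate for $j=0$. So step (a) achieves its stated accuracy.

*Privacy.* Fix $z_{j-1}$. The function $F_{j-1}$ is $(1/\tau_{j-1})$-strongly convex, so its minimizer moves by at most $\tau_{j-1}\Delta$ between adjacent databases. Hence $\tilde x_{j-1}$ moves by at most $3\tau_j\Delta$, and releasing $z_j$ is $(\epsilon/J)$-DP. By composition, $(z_1,\dots,z_J)$ is $\epsilon$-DP. Both the output and the runtime are functions of this sequence.

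*Accuracy.* Write $z_j=x_{j-1}+\tau_jb_j'$, where $\|b_j'\|\le\|b_j\|+\Delta/2$, and put $y_j=\nabla g_D(x_j)$. We have $x_j+\tau_jy_j=z_j$ for $j\ge1$, and $y_0=0$. Lemma 17 gives $\|y_j\|^2\le\sum_{i\le j}\|b_i'\|^2$. Since $\mathbb E\|b_i\|^2=d(d+1)(3J\Delta/\epsilon)^2$,

$$(\mathbb E\|y_j\|^2)^{1/2}\le5\,d\Delta J^{3/2}/\epsilon\qquad\text{for all }j\le J.\tag{9}$$

Finally, $\|\nabla g_D(z_J)\|\le(1+L\tau_J)\|y_J\|\le\frac32\|y_J\|$.

*Cost.* Since $\tau_J\ge1/(4L)$, minimizing $F_j$ takes

$$O\Big(\sqrt{1+2^{-j}\kappa}\ \log\big(2\kappa+\kappa L(R_0+\|z_j\|)/\Delta\big)\Big)$$

queries. Strong convexity gives $\|z_j\|\le R_0+2\|y_j\|/\alpha$. Apply Jensen's inequality with (9), and sum over $j$. ∎

**Remark 19.** For $\kappa\ge64$ and $\epsilon\le1$, no $\epsilon$-DP mechanism beats the guarantee of KNG by more than a constant factor. This follows from the packing method of Hardt and Talwar (2010).

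Take the regularizer $\frac\alpha2\|x\|^2$ and $N$ records. A blank record has no loss. A record $\theta$ has the Huber loss of $\|x-\theta\|$, with curvature $(L-\alpha)/N$ and maximal slope $\Delta/2$. Put $\lambda=N\Delta/8$. On $N$ copies of $\theta\in B_{\lambda/\alpha}$, the condition $\|\nabla g_D(x)\|\le\lambda$ forces $\|x-\theta\|\le2\lambda/L$. At least $(\kappa/4)^d$ of these balls can be chosen disjoint. Comparing each database with the blank one shows that success with probability $1/2$ requires $e^{N\epsilon}\ge(\kappa/4)^d/2$.

Thus an error of order $d\Delta\log(\kappa)/\epsilon$ is unavoidable, and Algorithm 2 is within a factor of $O(\sqrt{\log\kappa})$ of optimal.

## 6 Discussion

We showed that the exponential cost of rejection sampling for KNG belongs to the mechanism itself. Smoothness and strong convexity make the exponential mechanism easy to sample, but they leave KNG exponentially hard at every fixed condition number above one. A polynomial mixing guarantee for an MCMC implementation must therefore use more structure, such as a Hessian that is nearly constant over the bulk of the distribution. Without that structure, exact rejection sampling already achieves the best exponent of $\kappa$.

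The upper bound has two limitations. First, it counts queries in exact arithmetic. We have not bounded the work of drawing from the envelope $e^{-V_P}$ by a comparable quantity, and Proposition 16 does not hide the time spent on that work. Second, because of the factor $(C\log2\kappa)^{d+2}$, our bound improves on $\kappa^d$ only when $\kappa$ is large. For practical use in high dimensions, Algorithm 2 is the appropriate choice.

Two questions remain open. We do not know whether an efficient mechanism can remove the factor $\sqrt{\log\kappa}$ in Theorem 18. We also do not know how the cost depends on the norm in general. Remark 7 shows that an eccentric norm can raise the exponent from $\rho_d$ to at least $d-1$.
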